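# A short proof of the decomposition theorem for load balancing through price incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akian, Bouhtou, Eytard and Gaubert studied a bilevel problem in which a mobile operator offers discounts in order to balance its traffic. They proved that one may first optimize the traffic, ignoring the preferences of the customers, and then find discounts inducing it, and that this can be done in polynomial time. We derive both assertions from one elementary lemma, proved by raising discounts until some customer becomes indifferent. The proof is self-contained and needs no duality, total unimodularity, discrete convexity or cycle argument. It also gives a smaller complexity bound.

**Keywords.** Bilevel programming · Price incentives · Load balancing · Greedy algorithm

## 1 Introduction

A mobile operator can relieve congestion by offering discounts at chosen times and places. Each customer reacts according to his own preferences, so the choice of the discounts is a bilevel problem. In [1], Akian, Bouhtou, Eytard and Gaubert show that the two levels can be separated. This is their decomposition theorem [1, Th. 1]. They also show that the resulting method runs in polynomial time when there is one type of application and one type of contract [1, Th. 3 and 6].

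Their proof of the decomposition convexifies the customers' problems, obtains discounts as subgradients of an inf-convolution, and returns to integer points by total unimodularity. The complexity bounds rely on Murota's theory of $M$-convexity [11], namely stability under Minkowski sums, the local optimality criterion and the analysis of descent algorithms. The faster bound also uses two theorems on shortest paths in an exchange graph.

Other proofs can be assembled from the literature. The existence of prices inducing a given traffic is an instance of the existence of competitive equilibria. In [14], Shapley and Shubik treat assignment markets by linear programming duality. In [9], Harks uses duality and integrality to enforce load vectors for polymatroidal strategy sets. In [5], Eickhoff et al. compute equilibrium prices by repeated maximum flow computations. The shortest argument that we know starts from an optimal allocation, observes that its exchange graph has no negative cycle, and takes distances as prices, see [13, Ch. 8 and 12]. All these arguments take the traffic as given. To solve the bilevel problem, they must be combined with a second theory, such as convex cost flows, or the greedy algorithm of Federgruen and Groenevelt [7] together with a proof that the traffic vectors are the integer bases of a polymatroid.

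Here, we treat both levels by the same argument. We keep a quota, which is a lower bound on the traffic, together with discounts at which the customers meet this quota of their own accord. One lemma shows how to increase the quota by one unit. Increasing it towards a prescribed traffic proves the decomposition theorem. Increasing it greedily solves the bilevel problem.

The ideas behind this argument are classical. The uniform price change is that of Kuhn's Hungarian method [10] and of the auction of Demange, Gale and Sotomayor [2], and we implement it as in Dijkstra's algorithm [3]. Paes Leme and Wong [12] maintain equilibrium prices while adding items one at a time, and prices at which the demand covers a given supply are studied in [6]. The comparison of a greedy solution with a competitor is the one used for matroids by Gale [8] and Edmonds [4]. Our contribution is to formulate the price step so that it also supplies the augmentation property needed by the greedy algorithm (Lemma 3). For the existence of prices alone, the negative cycle argument is about as short as this lemma. The gain over that route is that the lemma also takes the place of the optimal allocation algorithm and of the polymatroid theory.

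Section 2 recalls the model. In Section 3, we prove the lemma and the decomposition theorem. Section 4 gives the polynomial time algorithm, and Section 5 extends the decomposition to several applications and contracts. No outside result is used in the proofs.

## 2 The bilevel model

We use the abstract form of the model given in [1, Sect. 3]. A *slot* $i\in[n]=\{1,\dots,n\}$ stands for a time and a cell of the network. Customer $k\in[K]$ has a set $\mathcal J_k$ of forbidden slots, and a preference $\rho_k(i)\in\mathbb R$ for each of the $n_k=n-\#\mathcal J_k$ allowed slots. He makes $R_k$ requests, with $1\le R_k\le n_k$. His possible consumptions form the set

$$F_k=\Big\{u_k\in\{0,1\}^n \;\Big|\; \sum_i u_k(i)=R_k,\ \ u_k(i)=0 \text{ for } i\in\mathcal J_k\Big\}.$$

The values of $\rho_k$ on $\mathcal J_k$ play no role, and we set them to $0$. Given discounts $y\in\mathbb R^n$, customer $k$ solves the following problem.

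**Problem 1 (Low level).**
$$\max_{u_k\in F_k}\ \langle\rho_k+y,u_k\rangle .$$

A *profile* is an element $u=(u_1,\dots,u_K)$ of $F_1\times\dots\times F_K$, and its *traffic* is $N(u)=\sum_k u_k$. Thus the Minkowski sum $\sum_kF_k$ is the set of traffics of all profiles. A profile is a *response* to $y$ if every $u_k$ solves Problem 1.

The operator has capacities $N^C\in\mathbb N^n$ and satisfaction functions $f_i:\{0,\dots,N_i^C\}\to\mathbb R$. Inequalities between vectors are componentwise.

**Problem 2 (Bilevel problem).**
$$\max_{y,\,u}\ \sum_{i=1}^n f_i(N_i(u))\qquad\text{s.t. } u \text{ is a response to } y\in\mathbb R^n,\quad N(u)\le N^C .$$

As in [1], ties between responses are resolved in favor of the operator. The discounts that we construct are nonnegative, so they also solve the version of the problem in which $y\ge0$ is required.

The functions $f_i$ are arbitrary in Section 3. In Section 4, they are *concave*, meaning that the increments $d_i(m)=f_i(m)-f_i(m-1)$ are nonincreasing in $m$. The functions used in [1] have this property.

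**Lemma 1.** *If $f_i(m)=m\,s_i(m)$ with $s_i$ nonincreasing and concave, then $f_i$ is concave.*

*Proof.* We have $d_i(m)=s_i(m)-(m-1)\big(s_i(m-1)-s_i(m)\big)$. The first term is nonincreasing, and the subtracted term is a product of two nonnegative nondecreasing factors. ∎

We write $e_i$ for the $i$th unit vector, $|Q|=\sum_iQ_i$ for $Q\in\mathbb N^n$, and $R=\sum_kR_k$. Every profile satisfies $|N(u)|=R$.

## 3 An elementary approach to the decomposition

### 3.1 Increasing a quota by one unit

A *move* of a profile $u$ is a triple $(k,i,j)$ such that customer $k$ uses slot $i$, and $j$ is an allowed slot that he does not use. Making the move replaces $u_k$ by $u_k-e_i+e_j$. The *loss* of the move at $y$ is

$$\big(\rho_k(i)+y_i\big)-\big(\rho_k(j)+y_j\big).$$

**Lemma 2.** *A profile is a response to $y$ if and only if all its moves have nonnegative loss at $y$.*

*Proof.* Both conditions say that each customer $k$ uses $R_k$ allowed slots with the largest values of $\rho_k+y$. ∎

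A profile $u$ *covers* a quota $Q\in\mathbb N^n$ if $N(u)\ge Q$. The following lemma is the heart of the paper.

**Lemma 3.** *Let $u$ be a response to $y$ which covers $Q$. There exist discounts $y'\ge y$ and a set $X\subseteq[n]$ such that:*

*(a) for every $t\in X$, some response $u^t$ to $y'$ covers $Q+e_t$;*

*(b) if $Q'\in\mathbb N^n$ is covered by some profile and $|Q'|>|Q|$, then $Q'_t>Q_t$ for some $t\in X$.*

*Proof.* Start with $X=\{t\mid N_t(u)>Q_t\}$ and with $u^t=u$ for $t\in X$. We enlarge $X$ and raise the discounts. The profile $u$ is fixed and will remain a response, and the following property will hold for every $t\in X$:

> $(*)$ The profile $u^t$ is a response covering $Q+e_t$. It agrees with $u$ on the slots outside $X$, and every customer who uses $t$ in $u$ also uses $t$ in $u^t$.

Suppose that $u$ has a move $(k,i,j)$ with $i\in X$ and $j\notin X$. Choose such a move with the least loss $\delta\ge0$, and add $\delta$ to every discount outside $X$.

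Only the moves leading out of $X$ become cheaper, each by $\delta$, so $u$ is still a response by Lemma 2. Since $u^t$ agrees with $u$ outside $X$, each customer gains as much in $u^t$ as in $u$. Hence every $u^t$ is still a response too.

The move $(k,i,j)$ now has loss zero. By $(*)$, it is also a move of $u^i$. Making it in $u^i$ gives a response $u^j$ which covers $(Q+e_i)-e_i+e_j=Q+e_j$. This response agrees with $u$ outside $X\cup\{j\}$, and nobody has left $j$. So we can add $j$ to $X$, and $(*)$ is preserved.

After at most $n$ such steps, no move of $u$ leads out of $X$. Let $y'$ be the current discounts. Then (a) follows from $(*)$.

At this point, each customer either makes all his requests outside $X$ in $u$, or uses all his allowed slots outside $X$. So no profile places more requests outside $X$ than $u$ does. For $Q'$ as in (b), this gives

$$\sum_{i\notin X}Q'_i\ \le\ \sum_{i\notin X}N_i(u)\ =\ \sum_{i\notin X}Q_i ,$$

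where the equality comes from the initial choice of $X$. Since $|Q'|>|Q|$, some $t\in X$ satisfies $Q'_t>Q_t$. ∎

**Example 1.** We take the data of [1, Ex. 1]. There are three slots, none of them forbidden, the numbers of requests are $(R_1,\dots,R_5)=(1,2,1,2,1)$, and

$$\rho_1=(0,0,0),\quad\rho_2=(0,-1,0),\quad\rho_3=(-1,1,0),\quad\rho_4=(\tfrac12,\tfrac12,0),\quad\rho_5=(\tfrac12,2,0).$$

In one response to $y=0$, the customers use the slots $\{1\},\{1,3\},\{2\},\{1,2\},\{2\}$, and the traffic is $(3,3,1)$. For $Q=(3,2,1)$, we start with $X=\{2\}$. The cheapest move out of $X$ takes customer 4 from slot 2 to slot 3. Its loss is $\frac12$, so the discounts become $(\frac12,0,\frac12)$ and $X=\{2,3\}$. The next move takes customer 5 from slot 2 to slot 1, with loss $1$. We end with $y'=(\frac32,0,\frac12)$, which induces each of the traffics $Q+e_1$, $Q+e_2$ and $Q+e_3$.

### 3.2 Decomposition theorem

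We can now prove [1, Th. 1].

**Theorem 1 (Decomposition).** *Consider the following three steps.*

1. *Choose $N^*$ maximizing $\sum_if_i(N_i)$ over the vectors $N\in\sum_kF_k$ with $N\le N^C$.*
2. *Choose $u^*$ maximizing $\sum_k\langle\rho_k,u_k\rangle$ over the profiles $u$ with traffic $N^*$.*
3. *Choose $y^*$ such that $u^*$ is a response to $y^*$.*

*Problem 2 is feasible if and only if Step 1 is. Whatever the choices in Steps 1 and 2, Step 3 has a nonnegative solution. The pairs $(y^*,u^*)$ given by the three steps are exactly the optimal solutions of Problem 2.*

*Proof.* We first show that every $N\in\sum_kF_k$ is the traffic of a response to some $y\ge0$. Any response to $y=0$ covers $Q=0$. If a response covers a quota $Q\le N$ with $Q\ne N$, then Lemma 3 with $Q'=N$ gives a slot $t$ with $Q+e_t\le N$ and a response, to discounts at least as large, which covers $Q+e_t$. After $R$ applications, we obtain a response $v$ to some $y\ge0$ with $N(v)\ge N$. Both vectors have sum $R$, so $N(v)=N$.

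Hence Problem 2 and Step 1 maximize the same function over the same set of traffics. The optimal solutions of Problem 2 are therefore the pairs $(y,v)$ such that $v$ is a response to $y$ and $N(v)$ solves Step 1.

Now let $v$ be a response to $y$ with traffic $N^*$. For every profile $u$ with the same traffic,

$$\sum_k\langle\rho_k,u_k-v_k\rangle=\sum_k\langle\rho_k+y,\,u_k-v_k\rangle ,$$

and each term on the right is nonpositive. So $v$ solves Step 2. If $u$ solves Step 2 as well, then the left side is zero, all the terms on the right vanish, and $u$ is a response to $y$. Since such a pair $(y,v)$ exists with $y\ge0$, Step 3 always has a nonnegative solution. ∎

By Lemma 2, the solutions of Step 3 are described by the inequalities $\rho_k(i)+y_i\ge\rho_k(j)+y_j$, one for each move $(k,i,j)$ of $u^*$. This recovers [1, Lemma 8].

## 4 A greedy algorithm for the bilevel problem

We now assume that the functions $f_i$ are concave. Then $N^*$ need not be known in advance: it suffices to increase the quota where the operator gains most. The following algorithm performs the three steps of Theorem 1 at once.

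**Algorithm 1.**

1. Set $y:=0$ and $Q:=0$, and let $u$ be a response to $y$.
2. Repeat $R$ times:
   - Compute $y'$ and $X$ from $(u,y,Q)$ as in the proof of Lemma 3.
   - Among the slots $t\in X$ with $Q_t<N_t^C$, choose one maximizing $d_t(Q_t+1)$. If there is none, stop and report infeasibility.
   - Set $y:=y'$, $u:=u^t$ and $Q:=Q+e_t$.
3. Return $(y,u)$.

Let $\overline R=\sum_kR_k(n_k-R_k)$, which is the number of moves of any profile. We count arithmetic operations, comparisons and evaluations of the functions $f_i$ at unit cost.

**Theorem 2.** *Algorithm 1 returns an optimal solution of Problem 2 with $y\ge0$, or correctly reports that the problem is infeasible. It runs in $O(R(n^2+\overline R))$ time and $O(n+\overline R)$ working space.*

*Proof.* After each round, $u$ is a response to $y\ge0$ which covers $Q$, and $Q\le N^C$. If all $R$ rounds are completed, then $|Q|=R$, so $N(u)=Q$ and the output is feasible. Its value is $\sum_if_i(0)+g_1+\dots+g_R$, where $g_r$ is the increment chosen in round $r$.

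Let $N$ be the traffic of any feasible solution. Sort the $R$ increments $d_i(m)$, for $i\in[n]$ and $1\le m\le N_i$, as $h_1\ge\dots\ge h_R$. The value of this solution is $\sum_if_i(0)+h_1+\dots+h_R$. It suffices to show that each round $r$ is completed with $g_r\ge h_r$.

Let $Q'_i$ be the number of terms among $h_1,\dots,h_r$ which come from slot $i$. Then $Q'\le N$ and $|Q'|=r$, whereas $|Q|=r-1$ at the start of round $r$. By Lemma 3(b), some $i\in X$ satisfies $Q_i<Q'_i\le N_i^C$. This slot is a candidate, so the round is completed. Moreover, $d_i$ is nonincreasing and at least $Q'_i$ of its terms are at least $h_r$. Thus

$$g_r\ \ge\ d_i(Q_i+1)\ \ge\ d_i(Q'_i)\ \ge\ h_r .$$

It remains to count the operations. The initial response is found in $O(Rn)$ time. Customers with $R_k=n_k$ have no moves and are then set aside. The others satisfy $n_k\le2R_k(n_k-R_k)$, so in each round the moves of $u$ can be listed by slot of origin in $O(n+\overline R)$ time and space.

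For each $j\notin X$, we keep a cheapest move from $X$ to $j$, if there is one. It stays cheapest when the discounts are raised, and we update it by scanning the moves out of a slot when that slot enters $X$. Each move is scanned at most once per round, and each enlargement of $X$ takes $O(n)$ further operations.

We do not store the profiles $u^j$. We only record the move $(k,i,j)$ which produced $u^j$ from $u^i$. Following these records back from $t$ gives the fewer than $n$ moves which turn $u$ into $u^t$. A round therefore takes $O(n^2+\overline R)$ time and $O(n+\overline R)$ space. ∎

The time bound of [1, Th. 6] is $O(R(n^3+\overline R))$. The space bound stated there is $O(\overline R)$, and our additional term $n$ is the size of the output $y$. Since $R\le Kn$ and $\overline R\le Kn^2$, our time bound is $O(K^2n^3)$, which also implies [1, Th. 3].

**Remark 1.** The discounts have polynomial size. Let $D$ bound the differences $|\rho_k(i)-\rho_k(j)|$ over allowed slots. Each round decreases $N(u)-Q$ by a unit vector. So a slot in the initial set $X$ of a round was in all the earlier initial sets, and its discount is zero. When $j$ enters $X$ through a move $(k,i,j)$, we have $y_j\le y_i+D$. Hence the discounts in $X$ are at most $nD$. The last slot to enter has received every raise of the round, so these raises total at most $nD$. Consequently, $0\le y_i\le RnD$ throughout. The discounts are integers if the preferences are.

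## 5 The general model

In [1, Sect. 6], there are several applications $a$ and contracts $b$, and the times at which a customer may use different applications are assumed to be disjoint. The low-level problems then split into independent classes $c=(a,b)$. Each class consists of problems of the form of Problem 1, with sets $F_k^c$ and preferences $\rho_k^c$ (divided by the customer's price sensitivity). It has its own discounts $y^c$ and its own traffic $N^c$. The operator maximizes a function $f$ of the family $(N^c)_c$, subject to $\sum_cN^c\le N^C$. We recover [1, Th. 9], for an arbitrary function $f$.

**Theorem 3 (Decomposition, general case).** *Choose $(N^{c*})_c$ maximizing $f$ subject to $N^c\in\sum_kF_k^c$ for all $c$ and $\sum_cN^c\le N^C$. Then Steps 2 and 3 of Theorem 1 can be carried out in each class, with nonnegative discounts, and they give an optimal solution of the general bilevel problem.*

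*Proof.* The traffics of any feasible solution satisfy the stated constraints, so its value is at most $f((N^{c*})_c)$. The proof of Theorem 1 shows that Steps 2 and 3 can be carried out, with nonnegative discounts, for every vector of $\sum_kF_k^c$, and in particular for $N^{c*}$. The discounts of one class do not affect the other classes, so the upper bound is attained. ∎

## 6 Conclusion

The decomposition theorem and the polynomial time solvability of the bilevel problem both follow from Lemma 3. Raising the discounts outside a set of slots either makes a new slot reachable at no loss, or shows that no profile can place more traffic outside the set. The first case constructs the prices, and the second proves the optimality of the traffic. With several classes the decomposition still holds, but, as in [1], we make no claim of polynomial time for its first step.

## References

1. M. Akian, M. Bouhtou, J.B. Eytard, S. Gaubert: A bilevel optimization model for load balancing in mobile networks through price incentives. arXiv:1901.02363 (2019)
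2. G. Demange, D. Gale, M. Sotomayor: Multi-item auctions. J. Political Economy 94, 863–872 (1986)
3. E.W. Dijkstra: A note on two problems in connexion with graphs. Numer. Math. 1, 269–271 (1959)
4. J. Edmonds: Matroids and the greedy algorithm. Math. Programming 1, 127–136 (1971)
5. K. Eickhoff, S.T. McCormick, B. Peis, N. Rieken, L. Vargas Koch: A flow-based ascending auction to compute buyer-optimal Walrasian prices. arXiv:2304.14262 (2023)
6. K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, L.A. Végh: Faster dynamic auctions via polymatroid sum. arXiv:2310.08454 (2023)
7. A. Federgruen, H. Groenevelt: The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality. Oper. Res. 34, 909–918 (1986)
8. D. Gale: Optimal assignments in an ordered set: an application of matroid theory. J. Combin. Theory 4, 176–180 (1968)
9. T. Harks: Pricing in resource allocation games based on Lagrangean duality and convexification. arXiv:1907.01976 (version of February 2020)
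10. H.W. Kuhn: The Hungarian method for the assignment problem. Naval Res. Logist. Quart. 2, 83–97 (1955)
11. K. Murota: Discrete Convex Analysis. SIAM (2003)
12. R. Paes Leme, S.C. Wong: Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032 (2015)
13. A. Schrijver: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
14. L.S. Shapley, M. Shubik: The assignment game I: the core. Internat. J. Game Theory 1, 111–130 (1971)
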